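# S-SUBGRADIENT METHODS WITHOUT THE CONTAINMENT CONDITION: CONVERGENCE AND SHARP ORACLE COMPLEXITY IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

The inertial S-subgradient projection algorithm for split feasibility problems was analysed under the condition that each level set lies in the convex set $S$ defining its S-subgradients. This condition forces the level sets to be convex. We determine how far it can be relaxed in finite dimensions. With summable inertial terms and non-summable relaxation parameters, the algorithm converges to a solution as soon as one solution lies in the sets $S$, and then arbitrary closed level sets can occur. Suppose next that a solution is only known to lie within distance $\rho\le 1/2$ of these sets. For normalized Lipschitz data in a fixed dimension $n\ge2$, a residual $\varepsilon>\rho^2$ costs a number of oracle calls at most logarithmic in $1/(\varepsilon-\rho^2)$. For $\varepsilon<\rho^2$, the optimal number of calls, deterministic or randomized, has exact order $\rho^{(n+1)/2}\varepsilon^{-n/2}$.

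**Keywords:** non-convex split feasibility problem, S-subgradient, inertial algorithm, oracle complexity, lower bound.

**MSC2020:** 47J25, 90C26, 90C60, 52A27.

## 1. Introduction

We consider the split feasibility problem

$$\text{find } x\in C_0 \text{ with } Ax\in Q_0, \tag{1}$$

where $A$ is an $m\times n$ matrix and

$$C_0=\{x\in\mathbb R^n: c(x)\le0\},\qquad Q_0=\{y\in\mathbb R^m:q(y)\le0\}.$$

The convex problem goes back to Censor and Elfving [7]. Byrne [6] solved it by the CQ algorithm, Yang [19] replaced the two sets by half-spaces, and Dang, Sun and Xu [10] added the inertial term of Alvarez and Attouch [2].

To admit non-convex functions, Guo [14] used S-subgradients. These are the subgradients of $c+\frac r2d_S^2$, where $d_S$ is the distance to a closed convex set $S$. Chen, Chen and Yin [9] built an inertial algorithm on this notion, recalled in (5) below. They studied it under the containment condition

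$$C_0\subseteq S_n,\qquad Q_0\subseteq S_m, \tag{2}$$

where $S_n$ and $S_m$ are the sets attached to $c$ and $q$.

However, (2) implies that $C_0$ and $Q_0$ are convex (Proposition 3.1). The zero-convex functions of Censor and Reem [8] also have convex zero-level sets. For sets that are not convex, Gibali, Sabach and Voldman [12] obtain convergence to critical points, which need not be feasible. This leads to the following question.

**Question:** How far can (2) be weakened, and what does it cost to solve (1) when the sets $S_n$ and $S_m$ narrowly miss the solutions?

We first show that one solution $\tau$ with $\tau\in S_n$ and $A\tau\in S_m$ is enough for the algorithm of [9], under its inertial condition and with non-summable relaxation parameters (Theorem 3.1).

Our main result (Theorem 3.2) concerns a solution $\tau$ in the unit ball with $d_{S_n}(\tau),d_{S_m}(A\tau)\le\rho\le1/2$. For normalized Lipschitz data and fixed $n\ge2$, the number of oracle calls needed to find $x$ with $c(x),q(Ax)\le\varepsilon$ is

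$$O\Big(\log\frac{2}{\varepsilon-\rho^2}\Big)\ \text{ if }\rho^2<\varepsilon\le1,\qquad \Theta\big(\rho^{(n+1)/2}\varepsilon^{-n/2}\big)\ \text{ if }0<\varepsilon<\rho^2 .$$

The algorithm of [9], applied to $c-\rho^2$ and $q-\rho^2$, reaches the residual $\rho^2$ in the limit. Any smaller residual, however close to $\rho^2$, costs every method at least $13^{-n}\rho^{-(n-1)/2}$ calls.

The closest complexity results that we know are the rate $\varepsilon^{-n/2}$ for smooth global minimization [17] and the reduction of a problem with a concave quadratic part to a grid of convex problems [18]. They do not give the dependence on $\rho$ or the jump at $\varepsilon=\rho^2$. In our example the jump comes from the curvature of $S_n$.

The lower bound hides a solution in one of many disjoint regions, as in [17] and in the bounds for norm maximization in [4]. The upper bound refines inner and outer approximations of a convex set, in the tradition of [15]. Its counting argument starts from the device of adding a point to its normal, due to Minty [16] and used in polytope approximation [5, 11]. Shape-sensitive bounds for such approximations appear in [3]. What we need, and prove, is a bound on separation queries inside a thin slab with no logarithmic loss.

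## 2. Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball and $t_+=\max\{t,0\}$. For a non-empty closed convex set $S$, the function $d_S^2$ is convex, and its gradient $2(I-P_S)$ is $2$-Lipschitz.

**Definition 2.1** ([14]). *Let $S\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $r>0$. An S-subgradient of $f:\mathbb R^n\to\mathbb R$ at $x$ is a vector $s$ with*

$$f(x)+\tfrac r2d_S^2(x)+\langle s,y-x\rangle\le f(y)+\tfrac r2d_S^2(y)\qquad\text{for all }y\in\mathbb R^n.$$

*We call $f$ S-subdifferentiable, with set $S$ and constant $r$, if it has an S-subgradient at every point.*

Equivalently, $f+\frac r2d_S^2$ is convex. In particular, $f$ is locally Lipschitz.

**Definition 2.2** ([13]). *Given a point $z$, a separation oracle for a closed convex set $E$ either confirms that $z\in E$, or reports $z\notin E$ and returns $v\ne0$ with $\langle v,y-z\rangle\le0$ for all $y\in E$.*

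The shallow-cut ellipsoid method gives the following rounding result.

**Lemma 2.1** ([13, Sections 3.3 and 4.6]). *Let $n\ge2$ and $\gamma=1/((n+1)\sqrt n)$. Let $K\subseteq\mathbb B\subset\mathbb R^n$ be a closed convex set containing some ball of radius $\beta\le1/2$. With at most $C(n)\log(1/\beta)$ calls to a separation oracle, a deterministic method finds a point $x^0$ and an invertible matrix $T$ such that*

$$x^0+\gamma T\mathbb B\subseteq K\subseteq x^0+T\mathbb B .$$

## 3. Split Feasibility Problem without Containment

### 3.1. Notions

Throughout, $c$ and $q$ are S-subdifferentiable with sets $S_n,S_m$ and constants $r_c,r_q$. Their selected S-subgradients are $s_c$ and $s_q$. The solution set of (1) is $\Gamma$. We do not assume (2). Put

$$\phi_1(x)=q(Ax),\quad \phi_2(x)=c(x),\quad D_1(x)=\tfrac{r_q}2d_{S_m}^2(Ax),\quad D_2(x)=\tfrac{r_c}2d_{S_n}^2(x).$$

The functions $h_i=\phi_i+D_i$ are convex. We call $x$ an *$\varepsilon$-solution* if $\phi_1(x)\le\varepsilon$ and $\phi_2(x)\le\varepsilon$.

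In place of (2) we use the condition

$$h_1(\tau)\le0\ \text{ and }\ h_2(\tau)\le0\quad\text{for some }\tau\in\mathbb R^n. \tag{3}$$

It holds whenever some $\tau\in\Gamma$ satisfies $\tau\in S_n$ and $A\tau\in S_m$.

**Proposition 3.1.** *Under (2), the sets $C_0$ and $Q_0$ are convex. In contrast, any closed sets $C,Q$ with $C\cap A^{-1}Q\neq\emptyset$ are the level sets of data satisfying (3).*

*Proof.* We have $c\le h_2$, with equality on $S_n$. So (2) gives $C_0=\{h_2\le0\}$, which is convex. The same argument applies to $Q_0$.

For the second claim, take $\tau\in C\cap A^{-1}Q$, $S_n=\{\tau\}$, $r_c=2$ and

$$c(x)=\sup_z\big(\min\{1,d_C^2(z)\}-\|x-z\|^2\big).$$

Then $c+d_{S_n}^2$ is a finite-valued supremum of affine functions. Clearly $c\le0$ on $C$, and the choice $z=x$ gives $c(x)>0$ outside $C$. Define $q$ likewise, with $S_m=\{A\tau\}$. □

Given an iterate $x_k$, set $s_{1,k}=A^Ts_q(Ax_k)$, $s_{2,k}=s_c(x_k)$ and

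$$\ell_{i,k}(z)=\phi_i(x_k)+\langle s_{i,k},z-x_k\rangle .$$

Since $s_{i,k}\in\partial h_i(x_k)$,

$$\ell_{i,k}(z)\le h_i(z)-D_i(x_k)\qquad\text{for all }z. \tag{4}$$

With its half-space projections evaluated, algorithm (15) of [9] takes the following form. Starting from $x_{-1},x_0\in\mathbb R^n$, compute

$$\begin{cases}y_k=x_k+\sigma_k(x_k-x_{k-1}),\\ w_k=y_k-\alpha_{1,k}s_{1,k},\\ x_{k+1}=w_k-\alpha_{2,k}s_{2,k},\end{cases} \tag{5}$$

where

$$e_{1,k}=\ell_{1,k}(y_k)_+,\quad e_{2,k}=\ell_{2,k}(w_k)_+,\quad \alpha_{1,k}=\frac{\lambda_ke_{1,k}}{2\|s_{1,k}\|^2},\quad \alpha_{2,k}=\frac{\mu_ke_{2,k}}{2\|s_{2,k}\|^2}.$$

Here $\lambda_k,\mu_k\in(0,2)$, $0\le\sigma_k\le\sigma<1$, and $\alpha_{i,k}=0$ when $e_{i,k}=0$. Under (3), inequality (4) gives $\ell_{i,k}(\tau)\le0$. Hence $e_{i,k}>0$ implies $s_{i,k}\ne0$, and (5) is well defined.

### 3.2. Convergence analysis

We keep the inertial condition of [9],

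$$\sum_k\sigma_k\|x_k-x_{k-1}\|^2<\infty. \tag{6}$$

Without (2), the half-spaces may cut off solutions, including the eventual limit. We therefore argue locally near a cluster point, as is done for projections with arbitrary weights in [1]. The inertial term is handled as in [2].

**Theorem 3.1.** *Under (3) and (6), the sequence generated by (5) converges. Its limit belongs to $\Gamma$ if $\sum_k\lambda_k=\sum_k\mu_k=\infty$.*

*Proof.* Fix any $z\in\mathbb R^n$. Each of the two correction steps has the form $y^+=y-\alpha s$, with $\alpha\ell(y)=\alpha e$ and $\alpha\|s\|^2\le e$. Thus

$$\|y^+-z\|^2=\|y-z\|^2-2\alpha(\ell(y)-\ell(z))+\alpha^2\|s\|^2\le\|y-z\|^2-\alpha e+2\alpha\ell(z).$$

Put $a_k=\|x_k-z\|^2$, $b_k=(a_k-a_{k-1})_+$, $\Delta_k=x_k-x_{k-1}$ and

$$\nu_k=\sum_{i=1}^2\alpha_{i,k}\big(e_{i,k}+2D_i(x_k)\big)\ge0 .$$

We have $\|y_k-z\|^2=a_k+\sigma_k(a_k-a_{k-1})+\sigma_k(1+\sigma_k)\|\Delta_k\|^2$. Together with (4), this gives

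$$a_{k+1}-a_k\le\sigma b_k+2\sigma_k\|\Delta_k\|^2-\nu_k+2\sum_{i=1}^2\alpha_{i,k}h_i(z). \tag{7}$$

First take $z=\tau$ from (3). Then $b_{k+1}\le\sigma b_k+2\sigma_k\|\Delta_k\|^2$, so $\sum b_k<\infty$ and $\{x_k\}$ is bounded. Summing (7) yields $\sum\nu_k<\infty$.

Since $\|\alpha_{i,k}s_{i,k}\|^2\le\nu_k$, we get $\|\Delta_{k+1}\|\le\sigma\|\Delta_k\|+2\sqrt{\nu_k}$. Hence $\Delta_k$, $y_k-x_k$ and $w_k-x_k$ tend to zero. The subgradients $s_{i,k}$ are bounded, so

$$e_{i,k}-\phi_i(x_k)_+\to0 . \tag{8}$$

Now let $z$ be a cluster point, and define $a_k,b_k$ with this $z$. There are $\delta>0$ and $k_0$ such that

$$h_i(z)\le2\big(e_{i,k}+2D_i(x_k)\big)\qquad\text{if }k\ge k_0,\ \|x_k-z\|\le\delta,\ i=1,2 .$$

This is trivial if $h_i(z)\le0$. Otherwise it follows from the continuity of $h_i$, because (8) gives $e_{i,k}+2D_i(x_k)\ge h_i(x_k)-o(1)$.

For such $k$, (7) gives $b_{k+1}\le\sigma b_k+t_k$, where $t_k=2\sigma_k\|\Delta_k\|^2+3\nu_k$ is summable. If $p\ge k_0$ and $x_p,\dots,x_l$ all lie within $\delta$ of $z$, summation shows that

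$$a_{l+1}\le R_p:=a_p+\frac{b_p+\sum_{k\ge p}t_k}{1-\sigma}.$$

By induction, $R_p\le\delta^2$ implies $a_l\le R_p$ for every $l\ge p$. We have $b_p\to0$ because $\Delta_p\to0$, and $\liminf a_p=0$ because $z$ is a cluster point. So $\liminf R_p=0$, and $x_k\to z$.

Finally, suppose that $\phi_1(z)>0$. By (8), $\nu_k\ge\alpha_{1,k}e_{1,k}$ is eventually at least a fixed positive multiple of $\lambda_k$. Hence $\sum\lambda_k<\infty$. In the same way, $\phi_2(z)>0$ forces $\sum\mu_k<\infty$. □

Some restriction beyond $\lambda_k,\mu_k\in(0,2)$ is needed even under (2). For $c(x)=x$ on $S_n=\mathbb R$, $q\equiv-1$, $\sigma_k=0$ and $x_0=1$, the limit is $\prod_k(1-\mu_k/2)$. This is positive when $\sum\mu_k<\infty$.

**Corollary 3.1.** *Suppose that some $\tau\in\Gamma$ satisfies $D_1(\tau),D_2(\tau)\le\rho^2$. Apply (5) to $c-\rho^2$ and $q-\rho^2$. If (6) holds and $\sum\lambda_k=\sum\mu_k=\infty$, the iterates converge to a $\rho^2$-solution of (1).*

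*Proof.* The shifted functions have the same S-subgradients and satisfy (3). □

### 3.3. The complexity theorem and its lower bound

Let $n\ge2$, $L\ge1$ and $0\le\rho\le1/2$. Denote by $\mathcal P(n,L,\rho)$ the class of problems (1), with $m$ arbitrary, such that

- $r_c=r_q=2$ and $\|A\|\le1$;
- $c$ and $q\circ A$ are $L$-Lipschitz on $\mathbb B$;
- some $\tau\in\Gamma\cap\mathbb B$ satisfies $d_{S_n}(\tau)\le\rho$ and $d_{S_m}(A\tau)\le\rho$.

A method knows $A,S_n,S_m,L,\rho$ and $\varepsilon$. An *oracle call* at $x\in\mathbb R^n$ returns $c(x)$, $q(Ax)$, $s_c(x)$ and $s_q(Ax)$. One iteration of (5) uses one call. Only calls are counted.

Let $N(\rho,\varepsilon)$ be the least $N$ for which some method, possibly randomized, queries an $\varepsilon$-solution within $N$ calls with probability at least $1/2$. This is required for every problem in the class and every selection of S-subgradients.

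**Theorem 3.2.** *There is a constant $C$, depending only on $n$, with the following properties.*

(i) *If $\rho^2<\varepsilon\le1$, then*

$$N(\rho,\varepsilon)\le C\log\frac{6L}{\varepsilon-\rho^2}.$$

(ii) *If $0<\varepsilon<\rho^2$, then*

$$13^{-n}\,\frac{\rho^{(n+1)/2}}{\varepsilon^{n/2}}\ \le\ N(\rho,\varepsilon)\ \le\ C\Big(\frac{\rho^{(n+1)/2}}{\varepsilon^{n/2}}+\log L\Big).$$

*The upper bounds are attained by deterministic methods. The lower bound already holds when $S_n$ is a ball, $C_0$ is a single point, and $Q_0=S_m=\mathbb R^m$.*

*Proof of the lower bound.* Take $m=n$, $A=I$, $q\equiv-1$, $S_m=\mathbb R^n$ and $S_n=\frac12\mathbb B$. Fix $\eta\in(\varepsilon,\rho^2)$. Write

$$D(x)=(\|x\|-\tfrac12)_+^2,\qquad B(x,z)=D(x)-D(z)-\langle\nabla D(z),x-z\rangle\ge0 .$$

*Step 1: the functions.* Let $\tau=(\frac12+a)\omega$, where $\|\omega\|=1$, $\rho/2\le a\le\rho$ and $a^2>\eta$. Define

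$$c_\tau(x)=\sup_{z\in\mathbb R^n}\big(\min\{\eta,B(\tau,z)\}-B(x,z)\big). \tag{9}$$

The function $h=c_\tau+D$ is a supremum of affine functions, so it is convex. Moreover,

$$\min\{\eta,B(\tau,x)\}\le c_\tau(x)\le\eta,\qquad c_\tau(\tau)=0 . \tag{10}$$

In particular, $D\le h\le D+\eta$. For $s\in\partial h(x)$ and any $y$, it follows that

$$D(x)+\langle s,y\rangle\le h(x+y)\le\eta+D(x)+\langle\nabla D(x),y\rangle+\|y\|^2 .$$

Choosing $y=(s-\nabla D(x))/2$ gives $\|s-\nabla D(x)\|\le2\sqrt\eta\le1$. So $c_\tau$ is $1$-Lipschitz, and the problem belongs to $\mathcal P(n,L,\rho)$.

Let $Z_\tau=\{x:B(\tau,x)\le\eta\}$. By (10), $c_\tau=\eta$ on the open complement of $Z_\tau$. There the only S-subgradient is $\nabla D(x)$. Thus a point outside $Z_\tau$ is not an $\varepsilon$-solution, and the oracle answers there exactly as for the constant function $\eta$.

*Step 2: the size of $Z_\tau$.* For $x\in S_n$ we have $B(\tau,x)=a^2>\eta$. For $x=(\frac12+b)\omega'$, with $b>0$ and $\|\omega'\|=1$, direct calculation gives

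$$B(\tau,x)=(a-b)^2+b\,(\tfrac12+a)\,\|\omega-\omega'\|^2 .$$

With (10), this shows that $\tau$ is the only point where $c_\tau\le0$.

Now let $x\in Z_\tau$. Then $|a-b|\le\sqrt\eta$ and

$$\tfrac b2\|\omega-\omega'\|^2\le\eta-(a-b)^2 .$$

If $b\ge a/2$, this gives $\|\omega-\omega'\|^2\le4\eta/a$. If $b<a/2$, then $a^2<4\eta$ and $\eta-(a-b)^2\le a^2-(a-b)^2\le2ab$. Hence $\|\omega-\omega'\|^2\le4a\le16\eta/a$. In both cases,

$$|a-b|\le\sqrt\eta,\qquad\|\omega-\omega'\|\le6\sqrt{\eta/\rho}. \tag{11}$$

*Step 3: packing.* Let $a$ range over the numbers $\rho-3j\sqrt\eta\ge\rho/2$, $j=0,1,\dots$. There are at least $\rho/(6\sqrt\eta)$ of them. Each satisfies $a^2>\eta$. This is clear for $j=0$, and if some $j\ge1$ occurs, then $a\ge\rho/2\ge3\sqrt\eta$.

Let $\omega$ range over a maximal $\zeta$-separated subset of the unit sphere, where $\zeta=13\sqrt{\eta/\rho}$. Balls of radius $\zeta$ around these points cover the sphere. By monotonicity of surface area for convex bodies, each covers a fraction at most $\zeta^{n-1}$. So there are at least $\zeta^{1-n}$ directions.

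We obtain

$$M\ge\frac{\rho}{6\sqrt\eta}\,\zeta^{1-n}\ge2\cdot13^{-n}\rho^{(n+1)/2}\eta^{-n/2}$$

points $\tau$. By (11), their sets $Z_\tau$ are pairwise disjoint.

*Step 4: counting calls.* Fix the random choices of a method, and run it for at most $N$ calls with the answers of the constant function $\eta$. Its queries meet at most $N$ of the sets $Z_\tau$. For every other $\tau$, its run on $c_\tau$ is identical and fails.

For a uniformly random $\tau$, the probability of success is therefore at most $N/M$. Hence $N(\rho,\varepsilon)\ge M/2$. Letting $\eta\downarrow\varepsilon$ proves the bound. □

**Remark 3.1.** The shift $\rho^2$ in Corollary 3.1 cannot be replaced by any $\kappa\in[0,\rho^2)$. Take (9) with $\kappa<\eta<\rho^2$. At every $x_0\in S_n$, the function $c_\tau-\kappa$ is positive and its only S-subgradient is zero. The half-space used by the algorithm is then empty.

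### 3.4. The matching upper bound

Solving a separate convex problem for each region of a covering would lose a logarithmic factor. Instead, we approximate the relevant parts of the epigraphs of $h_1$ and $h_2$ all at once. The following lemma will count the steps.

**Lemma 3.1.** *Let $z_1,\dots,z_N,p_1,\dots,p_N\in\mathbb R^d$ have coordinates $|z_{i,l}|\le X_l$ and $|p_{j,l}|\le Y_l$, where $X_l,Y_l>0$. Let $V_{ij}=\alpha_i+\beta_j+\langle z_i,p_j\rangle$ with real $\alpha_i,\beta_j$. Suppose that, for some $\delta>0$ and $\kappa\ge1$,*

$$V_{jj}\ge\delta\ \text{ for all }j,\qquad V_{ij}\le0\ \text{ for }i<j,\qquad V_{ij}\le\kappa\delta\ \text{ for all }i,j.$$

*Then*

$$N\le C(d,\kappa)\prod_{l=1}^d\Big(1+\sqrt{X_lY_l/\delta}\Big).$$

*Proof.* Divide $V$ by $\delta$ and rescale the coordinates. We may then assume that $\delta=1$ and that the $l$-th coordinates of all $z_i$ and $p_j$ are bounded by $R_l$, the original value of $\sqrt{X_lY_l/\delta}$.

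Group the indices $j$ by the unit lattice cube containing $z_j+p_j$. There are at most $\prod_l(4R_l+2)$ groups. For all $i,j$,

$$\langle z_i-z_j,p_i-p_j\rangle=V_{ii}+V_{jj}-V_{ij}-V_{ji}\ge-2\kappa .$$

Within a group, it follows that $\|z_i-z_j\|^2+\|p_i-p_j\|^2\le d+4\kappa$. So each group splits into at most $C'(d,\kappa)$ subgroups in which the points $(z_j,p_j)$ form a set of diameter at most $1/2$.

Let $f$ be the first index of a subgroup. For $i<j$ in that subgroup,

$$V_{jf}-V_{if}=V_{jj}-V_{ij}+\langle z_j-z_i,p_f-p_j\rangle\ge\tfrac34 .$$

The numbers $V_{jf}$ start at $V_{ff}\ge1$ and never exceed $\kappa$. Hence the subgroup has at most $2\kappa$ elements. □

**Lemma 3.2.** *Let $n\ge2$, $0<\gamma\le1$ and $0<\xi\le\rho\le1$, and put*

$$W=[-1,1]^n\times[-3,-3+\rho].$$

*Let $E\subseteq\mathbb R^{n+1}$ be a closed convex set containing $\gamma\mathbb B$. With at most $C(n,\gamma)\rho^{1/2}\xi^{-n/2}$ calls to a separation oracle, a deterministic method finds a compact convex set $F\subseteq E$ such that $E\cap W\subseteq e^{\xi}F$.*

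*Proof.* Constants in this proof depend only on $n$ and $\gamma$.

*Step 1: the method.* We maintain an increasing compact convex set $F\subseteq E$ and a decreasing set $G$ with $E\cap W\subseteq G\subseteq W$. Initially $F=\gamma\mathbb B$ and $G=W$.

Let $J\ge0$ be the least integer with $W\subseteq e^{2^J\xi}\gamma\mathbb B$. If $J=0$, we are done. Otherwise we perform phases with $\theta=2^{J-1}\xi,\dots,2\xi,\xi$. By minimality of $J$, these values satisfy $e^\theta\le\sqrt{n+9}/\gamma$, so they are bounded by a constant.

A phase starts with $G\subseteq e^{2\theta}F$ and ends when $G\subseteq e^\theta F$. Until then, choose $o\in G\setminus e^\theta F$ and query $z=e^{-\theta/2}o$.

(a) If $z\in E$, choose a vector $a$ with $\langle a,\cdot\rangle\le1$ on the current $F$ and $\langle a,o\rangle>e^\theta$. Then replace $F$ by $\operatorname{conv}(F\cup\{z\})$.

(b) If $z\notin E$, the returned vector $v$ satisfies $\langle v,z\rangle\ge\gamma\|v\|>0$. Put $a=v/\langle v,z\rangle$. Then $\langle a,\cdot\rangle\le1$ on $E$ and $\langle a,o\rangle=e^{\theta/2}$. Replace $G$ by $G\cap\{\langle a,\cdot\rangle\le1\}$.

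After the last phase, $F$ has the required property. It remains to count the steps.

*Step 2: a triangular pattern.* Take finitely many steps of one type in one phase, with pairs $(o_j,a_j)$. Number them chronologically for type (a), and in reverse order for type (b). Put

$$U_{ij}=\langle o_i,a_j\rangle-b,$$

where $b=e^{\theta/2}$ for type (a) and $b=1$ for type (b). The construction gives

$$U_{jj}\ge\theta/2,\qquad U_{ij}\le0\quad(i<j). \tag{12}$$

Let $F_0$ be the inner set at the start of the phase. Every $o_i$ lies in $e^{2\theta}F_0$, and $\langle a_j,\cdot\rangle\le1$ on $F_0\supseteq\gamma\mathbb B$. Therefore, for a constant $\kappa_0\ge1$,

$$U_{ij}\le e^{2\theta}-1\le\kappa_0\theta,\qquad\|a_j\|\le1/\gamma . \tag{13}$$

*Step 3: counting.* Write $o_i=(y_i,-3+t_i)$ and $a_j=(v_j,\pi_j)$, with $y_i\in[-1,1]^n$ and $0\le t_i\le\rho$. Then

$$U_{ij}=\langle y_i,v_j\rangle+t_i\pi_j-(3\pi_j+b).$$

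For the indices with $\|v_j\|_\infty\le\theta$, apply Lemma 3.1 with $d=n+1$ and $\delta=\theta/2$. The products $X_lY_l$ are $\theta$ for the first $n$ coordinates and $\rho/\gamma$ for the last. So there are $O(1+\sqrt{\rho/\theta})$ such indices.

Classify the other indices by three items:

- the number $g\in\{2\theta,4\theta,\dots\}$ with $g/2<\|v_j\|_\infty\le g$, which satisfies $g<2/\gamma$;
- a coordinate of $v_j$ of largest modulus;
- the sign of that coordinate.

Consider one class, and suppose without loss of generality that the coordinate is the $n$-th. Within the class,

$$V_{ij}:=\frac{U_{ij}}{\|v_j\|_\infty}=\pm y_{i,n}-\frac{3\pi_j+b}{\|v_j\|_\infty}+\sum_{l<n}y_{i,l}\frac{v_{j,l}}{\|v_j\|_\infty}+t_i\frac{\pi_j}{\|v_j\|_\infty}.$$

The first term depends only on $i$, and the second only on $j$. By (12) and (13), Lemma 3.1 applies with $d=n$, $\delta=\theta/(2g)$ and $\kappa=4\kappa_0$. The products $X_lY_l$ are $1$ for $l<n$ and $2\rho/(\gamma g)$ for the last coordinate. The class therefore has

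$$O\Big((g/\theta)^{(n-1)/2}\big(1+\sqrt{\rho/\theta}\big)\Big)$$

elements.

Since $n\ge2$, the sum over $g$ is geometric. Hence the phase ends after $O(\theta^{-(n-1)/2}+\rho^{1/2}\theta^{-n/2})$ steps. Summing over the phases and using $\xi\le\rho$ gives $O(\rho^{1/2}\xi^{-n/2})$. □

*Proof of the upper bounds in Theorem 3.2.* The functions $D_i$ are known. Thus one call gives the values and subgradients of both convex functions $h_i$.

Let $\tau$ be as in the definition of the class. For $0<\zeta\le1$, put

$$K_\zeta=\{x\in\mathbb B:\ h_1(x)\le\rho^2+\zeta,\ h_2(x)\le\rho^2+\zeta\}.$$

A separation query for $K_\zeta$ costs at most one call, by linearizing a violated inequality.

Let $\beta=\zeta/(6L)$. Every $x\in(1-\beta)\tau+\beta\mathbb B$ lies in $\mathbb B$ and within $2\beta$ of $\tau$. Hence

$$h_i(x)\le2L\beta+(\rho+2\beta)^2\le\rho^2+6L\beta=\rho^2+\zeta .$$

So $K_\zeta$ contains a ball of radius $\beta$. By Lemma 2.1, after $O(\log(6L/\zeta))$ calls we have

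$$x^0+\gamma T\mathbb B\subseteq K_\zeta\subseteq x^0+T\mathbb B . \tag{14}$$

For (i), take $\zeta=\varepsilon-\rho^2$. Then $\phi_i(x^0)\le h_i(x^0)\le\varepsilon$, and we query $x^0$.

For (ii), take $\zeta=\rho^2$ and $\xi=\varepsilon/(7\rho)\le\rho$. For $i=1,2$, define

$$E_i=\{(y,t)\in\mathbb R^n\times\mathbb R:\ x^0+Ty\in K_\zeta,\ \ h_i(x^0+Ty)\le\rho(t+3)\}.$$

These sets are closed and convex, and a separation query again costs at most one call. They contain $\gamma\mathbb B$ by (14), since $2\rho^2\le\rho(t+3)$ for $|t|\le1$. Lemma 3.2 gives sets $F_i\subseteq E_i$ with $E_i\cap W\subseteq e^\xi F_i$, at a cost of

$$O(\rho^{1/2}\xi^{-n/2})=O(\rho^{(n+1)/2}\varepsilon^{-n/2})$$

calls.

Without further calls, choose $y,t_1,t_2$ such that

$$(y,t_i)\in F_i,\qquad\rho(t_i+3)\le D_i(x^0+Ty)+\varepsilon,\qquad i=1,2, \tag{15}$$

and query $x=x^0+Ty$. Since $F_i\subseteq E_i$, we have $h_i(x)\le D_i(x)+\varepsilon$. Thus $x$ is an $\varepsilon$-solution.

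We must show that (15) can be satisfied. By (14), $\tau=x^0+Ty^*$ with $\|y^*\|\le1$. Put $t_i^*=D_i(\tau)/\rho-3$. Since $h_i(\tau)\le D_i(\tau)$ and $0\le D_i(\tau)\le\rho^2$, the point $(y^*,t_i^*)$ lies in $E_i\cap W$. Hence

$$(y,t_i):=e^{-\xi}(y^*,t_i^*)\in F_i ,$$

with the same $y$ for both $i$. The point $x=x^0+Ty$ satisfies $\|x-\tau\|=(1-e^{-\xi})\|x^0-\tau\|\le2\xi$. Since $D_i$ is convex and $\|\nabla D_i(\tau)\|\le2\rho$,

$$\rho(t_i+3)\le D_i(\tau)+3\rho\xi\le D_i(x)+7\rho\xi=D_i(x)+\varepsilon .$$

This proves (15).

Finally, obtaining (14) cost $O(\log L+\log(1/\rho))$ calls. The second term is absorbed, because $\log(1/\rho)=O(\rho^{-(n-1)/2})$ and $\rho^{-(n-1)/2}\le\rho^{(n+1)/2}\varepsilon^{-n/2}$. □

## 4. Conclusion

The containment condition confines the inertial S-subgradient projection algorithm to convex level sets. Under the stated parameter conditions, it can be replaced by the requirement that a single solution lie in the sets $S$. If the sets miss a solution by $\rho$, the shifted algorithm still reaches the residual $\rho^2$ in the limit.

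For normalized Lipschitz problems in a fixed dimension $n\ge2$, every residual $\varepsilon<\rho^2$ has oracle complexity of exact order $\rho^{(n+1)/2}\varepsilon^{-n/2}$. The upper bound counts oracle calls only and makes no claim about arithmetic cost. We have not determined the best dependence of the constants on $n$, or the order at the single value $\varepsilon=\rho^2$.
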